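# Low-Rank Truncation and the Agnostic Rates of Linear Classification under Every Feature Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale linear classifiers are often trained on a low-rank summary of the features, computed without labels and shared by all classes. We ask how well one can learn from $m$ labels when the feature distribution $\mu$ is known and nothing is assumed about the labels. The answer is governed by one function $\Psi(B,n)$ of $\mu$, which balances discarded mass, retained rank and the largest remaining eigenvalue.

For every $\mu$ on a separable Hilbert space, the minimax expected excess logistic risk of improper learning against linear scores of norm at most $B$ is $\sup_{0<t\le1}t\,\Psi(B/t,m/t)$, up to a logarithm of this quantity. For features in the unit ball of $\mathbb R^d$ and $B\ge1$, unlabeled examples can replace the knowledge of $\mu$. An algorithm running in time polynomial in $d,m,B,1/\delta$ then attains this rate up to an additive $\delta$ and a factor $O(\ln(B/\delta))$.

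For every $\mu$ on $\mathbb R^d$, the minimax expected excess error against all homogeneous halfspaces is $\int_0^1\Psi(\infty,t^2m)\,dt$, up to universal constants. Empirical risk minimization attains it without knowing $\mu$.

## 1 Introduction

Stochastic Low-Rank Newton Descent (SLND) [1] computes a low-rank pseudo-inverse of the feature covariance and uses it to minimize a calibrated risk with no norm penalty. The rank acts as the regularizer. Its authors report better accuracy than stochastic gradient descent, but their analysis concerns the training risk. This leaves a statistical question. For a given feature distribution, what is the best accuracy that label-free preprocessing allows, and can low-rank truncation reach it?

Most guarantees are upper bounds, matched only for some distributions. Under boundedness and curvature conditions, local Rademacher complexities give rates of the form
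$$\min_k\Big\{\frac km+\Big(\frac{B^2}{m}\sum_{i>k}\lambda_i\Big)^{1/2}\Big\},\tag{1}$$
where the $\lambda_i$ are the eigenvalues of the second-moment matrix [3]. For the logistic loss, linear predictors can be slow [13]. Improper predictors attain $d\ln(Bm)/m$ [11] or $(d+B^2)/m$ [18] on bounded features.

Results that are tight for an individual distribution need more structure. Benedek and Itai [5] relate learnability under a known distribution to covering numbers. Pathak, Wainwright and Xiao [19] characterize well-specified linear regression for general designs. Li, Yi and Neykov [15] treat well-specified logistic regression with a fixed design and bounded scores.

The closest work is that of Sabato, Srebro and Tishby [21]. They determine the sample complexity of margin-error minimization at constant error. Their lower bound requires independent sub-Gaussian coordinates, and they show that the covariance alone cannot describe general distributions.

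For the classification error, Devale, Hanneke and Shaeiri [8] show that one fixed marginal can force the usual agnostic rate. Ben-David, Lu and Pál [4] conjectured that knowing the marginal saves at most a constant factor in labels, and proved this for some classes on the line.

We treat arbitrary feature distributions and arbitrary labels. Our contributions are:

(i) A formula for the minimax excess logistic risk of improper learning against a ball of linear scores, for every known feature distribution (Theorem 3). It is tight up to one logarithm and needs no moment or curvature assumption. Up to a constant it never exceeds (1), and it can be polynomially smaller.

(ii) A formula for the minimax excess error against all homogeneous halfspaces, for every distribution on $\mathbb R^d$, up to universal constants (Theorem 4). This proves a form of the conjecture of [4] for agnostic learning of halfspaces, with the constant placed on the excess error rather than on the sample size.

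(iii) A polynomial-time algorithm for bounded features that nearly attains the rate in (i) using unlabeled data (Theorem 5). All its ranks and its step size are chosen without labels.

Section 2 defines the risks and the function $\Psi$. Section 3 describes the algorithm, and Section 4 evaluates the formulas on examples. Section 5 gives two lemmas and states the theorems. Section 6 concludes, and the theorems are proved in the Appendix.

## 2 Calibrated risks and trimmed rank

Let $\mu$ be a Borel probability measure on a separable Hilbert space $\mathcal X$ with norm $|\cdot|$. An example is a pair $(x,y)$ with $x\sim\mu$, $y\in\{-1,+1\}$ and $\Pr(y=1\mid x)=\eta(x)$, where $\eta$ is arbitrary. We write $\bar y=(1+y)/2$, and $\Pi_V$ for the orthogonal projection on $V$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

We use the logistic loss $F(z)=\ln(1+e^{-z})$ and its link $f(z)=1/(1+e^{-z})$. They satisfy $\partial_zF(yz)=f(z)-\bar y$ and $0\le F''\le 1/4$. For a score $h:\mathcal X\to\mathbb R$, put
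$$L(h)=\mathbb E\,F(yh(x)),\qquad \mathrm{err}(h)=\Pr(\operatorname{sign}h(x)\ne y),$$
with $\operatorname{sign}0=1$. A vector $w$ is identified with the score $\langle w,\cdot\rangle$. The minimax risks are
$$R_{\log}(B,m)=\inf_{\hat h}\sup_\eta\Big\{\mathbb E L(\hat h)-\inf_{|w|\le B}L(w)\Big\},$$
$$R_{01}(m)=\inf_{\hat h}\sup_\eta\Big\{\mathbb E\,\mathrm{err}(\hat h)-\inf_{w}\mathrm{err}(w)\Big\}.$$
Here $\hat h$ ranges over all learners that know $\mu$ and receive $m\ge1$ independent examples. They may be randomized and may output nonlinear scores.

For a Borel set $S$ and a finite-dimensional subspace $V$, let
$$\lambda(S,V)=\sup\big\{\mathbb E\,1_S(x)\langle w,x\rangle^2:\ w\perp V,\ |w|\le1\big\}.$$
When second moments on $S$ are finite, the best $V$ of dimension $k$ is spanned by the leading $k$ eigenvectors of $\mathbb E\,1_S\,x\otimes x$, and $\lambda(S,V)$ is the next eigenvalue. For real $B,n>0$, define
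$$\Psi(B,n)=\inf_{S,V}\Big\{\mu(S^c)+\frac{\dim V}{n}+B^2\lambda(S,V)\Big\},\qquad \Psi^*=\sup_{0<t\le1}t\,\Psi\Big(\frac Bt,\frac mt\Big).\tag{2}$$
Note that $\Psi\le1$, and that $\Psi(B,n)/A\le\Psi(B,An)\le\Psi(B,n)$ for $A\ge1$. When $\mathcal X=\mathbb R^d$, we also put
$$\Psi(\infty,n)=\min_V\Big\{\mu(V^c)+\frac{\dim V}{n}\Big\}.\tag{3}$$
The minimum exists because $V\mapsto\mu(V)$ is upper semicontinuous on each Grassmannian.

## 3 Learning with a ladder of low-rank subspaces

### 3.1 Computing the predictor

Fix $0<\varepsilon\le1/4$, and put $J=\lceil\log_2(1/\varepsilon)\rceil$ and $t_j=2^{-j}$. An *$\varepsilon$-ladder* is a sequence $(S_j,V_j)_{0\le j\le J}$ such that
$$\mu(S_j^c)\le\frac{\varepsilon}{t_j},\qquad \dim V_j\le\frac{m\varepsilon}{t_j^2},\qquad B^2\lambda(S_j,V_j)\le\varepsilon t_j.\tag{4}$$
By (2), a ladder exists whenever $\varepsilon>\Psi^*$.

Given a ladder, we replace $S_j$ by $S_0\cap\dots\cap S_j$ and $V_j$ by $V_0+\dots+V_j$. This leaves level $0$ unchanged, at most doubles the first two bounds in (4), and preserves the third. We then truncate each example at its own rank:
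$$\tilde x=\sum_{j=1}^Jx^{(j)},\qquad x^{(j)}=1_{S_j}(x)\,(\Pi_{V_j}-\Pi_{V_{j-1}})x.\tag{5}$$

**Stage 1: the leading subspace.** Let $\pi_1$ be one of the following distributions on scores $g$.

* (a) The uniform distribution on a smallest $\varepsilon$-cover, in $L_1(\mu)$, of the scores $\langle u,\cdot\rangle$, $u\in V_0$, clipped to $[-\ln(1/\varepsilon),\ln(1/\varepsilon)]$. The cover is chosen inside this class.
* (b) The uniform distribution on $\{u\in V_0:|u|\le B\}$. We use this choice when $|x|\le1$ and $B\ge1$.

Let $N=\lfloor m/2\rfloor+1$. With $p_i=\int f(g)\,\pi_i(dg)$, update
$$\pi_{i+1}(dg)\propto\exp\Big(-\tfrac12 1_{S_0}(x_i)\Big[F(y_ig(x_i))-\tfrac14\big(f(g(x_i))-p_i(x_i)\big)^2\Big]\Big)\pi_i(dg).\tag{6}$$
Put $\hat p=\frac1N\sum_{i=1}^Np_i$ and $h_0=f^{-1}(\hat p)$. This uses the first $N-1$ examples.

**Stage 2: one long step.** With the remaining $m_2\ge m/2$ examples, output
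$$\hat h=1_{S_0}h_0+\Delta,\qquad \Delta(x)=\frac{B^2}{2\varepsilon}\cdot\frac1{m_2}\sum_{i=N}^m\big(\bar y_i-\hat p(x_i)\big)\langle\tilde x_i,\tilde x\rangle.\tag{7}$$

### 3.2 Core optimization

When $\mathcal X=\mathbb R^d$ and $|x|\le1$, each level of the ladder can be computed from unlabeled data. The following filter takes an integer $k\ge0$ and a threshold $\theta>0$. It starts from the weight function $q\equiv1$ and uses $\ell=4k+1$.

1. Estimate $H=\mathbb E\,q(x)xx^\top$ by $\hat H$ on fresh unlabeled examples, to within $\theta$ in operator norm.
2. If $\hat H$ has fewer than $\ell$ eigenvalues above $16\theta$, return $S'=\{q\ge1/2\}$ and the span $V'$ of the corresponding eigenvectors.
3. Otherwise let $H^*$ be the pseudo-inverse of $\hat H$ on its leading $\ell$ eigenvectors. Replace $q(x)$ by $q(x)(1-16\theta\,x^\top H^*x)$ and return to step 1.

### 3.3 Remarks

The matrix $H^*$ is the low-rank pseudo-inverse of SLND, used here to reweight examples. As in SLND, the preprocessing ignores the labels and can be shared by all one-vs-rest problems with the same marginal. Our predictor differs from SLND, and we do not claim that SLND itself is optimal.

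Projection as a regularizer for classification is studied in [6]. The filter adapts ideas from robust estimation [9, 22]. Discarding a small set to obtain an $L_2$ bound is in the spirit of Maurey–Nikishin factorization. Stage 1 combines the continuous mixture of [11] with a negative quadratic term, a device from the aggregation literature (see [14]). We choose this term so that (6) preserves log-concavity.

## 4 Evaluation on examples

### 4.1 A spectral bound

Suppose that $\mathbb E|x|^2<\infty$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E\,x\otimes x$. For $p\in\{1,2\}$ and every $k\ge0$,
$$\Psi^*\le\frac km+2u,\qquad u=\Big(\frac{B^{2p}}{m}\sum_{i>k}\lambda_i^p\Big)^{1/(p+1)}.\tag{8}$$
To see this, take $S=\mathcal X$ and keep $k+l$ eigenvectors, where $l=\lfloor mu/t^2\rfloor$. Since $(l+1)\lambda_{k+l+1}^p\le\sum_{i>k}\lambda_i^p$, we get $B^2\lambda_{k+l+1}\le ut^{2/p}\le ut$. Substituting in (2) gives (8).

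The case $p=1$ recovers (1). The case $p=2$ involves only the squared tail eigenvalues.

### 4.2 Three rates for one distribution

Let $\mu$ be uniform on $m\ge2$ orthonormal vectors, and let $B=1$. If $S$ keeps more atoms than $\dim V$, then $\lambda(S,V)\ge1/m$. It follows that $\Psi(b,n)=\min\{1,m/n,b^2/m\}$, and so $\Psi^*=m^{-2/3}$.

* If the logistic model is correct, the zero score has excess risk at most $1/(8m)$.
* With arbitrary labels, Theorem 3 gives the rate $m^{-2/3}$, up to a logarithm.
* A learner that must output $w$ with $|w|\le1$ cannot beat the order $m^{-1/2}$.

For the last claim, give each atom an independent random sign as its label. The best $w$ has risk at most $F(m^{-1/2})\le\ln2-\frac1{2\sqrt m}+\frac1{8m}$. The learner sees at most $3m/4$ atoms on average. By $F(z)\ge\ln2-z/2$ and Cauchy–Schwarz, its expected risk is at least $\ln2-\frac{\sqrt{3/4}}{2\sqrt m}$.

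So an optimal learner must leave the ball against which it competes. Gaps between well-specified and agnostic rates were shown in [20], for the squared loss and worst-case marginals.

Trimming matters too. Keep $x/\sqrt\alpha$ with probability $\alpha$, and replace $x$ by $0$ otherwise. The second moments do not change, but now $\Psi^*\le\alpha$.

### 4.3 Distributions in general position

If $\mu$ gives no mass to any proper subspace of $\mathbb R^d$, then $\Psi(\infty,n)=\min\{1,d/n\}$. Theorem 4 gives $R_{01}(m)\asymp\min\{1,\sqrt{d/m}\}$. Every such distribution is therefore a worst case, at every sample size.

## 5 Theoretical analysis

### 5.1 A self-consistent low-rank pseudo-inverse

For a positive semidefinite operator $P$ of finite rank, put
$$\sigma(x)^2=\langle x,Px\rangle,\qquad \tau(x)=\frac{\sigma(x)^2}{1+\sigma(x)^2},\qquad M_P=\mathbb E\,\frac{P^{1/2}x\otimes P^{1/2}x}{1+\sigma(x)^2}.$$
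Thus $\operatorname{tr}M_P=\mathbb E\tau$. The next lemma is a rank-truncated relative of Maronna's scatter equation [17] and of Forster's transform [10].

**Lemma 1.** *For all finite $B,n>0$, there is such a $P$ with*
$$\operatorname{tr}P\le B^2,\qquad\|M_P\|\le2/n,\qquad\operatorname{tr}M_P\ge\Psi(B,n)/16.$$

*Proof.* Write $\Psi=\Psi(B,n)$. We may assume $\Psi>0$. Put $\theta=\Psi/(16B^2)$. Choose a compact set $\mathcal C$ with $\mu(\mathcal C^c)\le\min\{1/n,\Psi/8\}$, and a finite-dimensional subspace $E$ within distance $\sqrt\theta$ of every point of $\mathcal C$. Let $z=\Pi_Ex$. For $P\succeq0$ on $E$, define
$$H_P=\mathbb E\,\frac{1_{\mathcal C}(x)\,zz^\top}{1+z^\top Pz}.$$
Let $\psi(s)=\min\{1,(s/\theta-1)_+\}$ and $\phi(s)=\psi(s)/s$, with $\phi(0)=0$. Then $\phi$ is continuous and $0\le\phi\le\psi/\theta$. Brouwer's theorem on $\{0\preceq P\preceq I/(n\theta)\}$ gives a solution of $P=\phi(H_P)/n$.

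For this solution, $P^{1/2}H_PP^{1/2}=\psi(H_P)/n$. Call its trace $a$, so that $a=\mathbb E1_{\mathcal C}\tau$. Then
$$\|M_P\|\le1/n+\mu(\mathcal C^c)\le2/n,\qquad\operatorname{tr}P\le a/\theta.$$

Let $V$ be spanned by the eigenvectors of $H_P$ with eigenvalue at least $2\theta$, and let $S=\mathcal C\cap\{\sigma\le1\}$. Then $\dim V\le na$ and $\mu(S^c)\le\Psi/8+2a$. A unit vector $w\perp V$ satisfies $\mathbb E1_S\langle w,z\rangle^2\le4\theta$, so $\lambda(S,V)\le(2\sqrt\theta+\sqrt\theta)^2=9\theta$. Hence
$$\Psi\le\Psi/8+3a+9\Psi/16,$$
which gives $a\ge\Psi/16$.

Finally, put $\kappa=\Psi/(16a)\le1$. Then $\operatorname{tr}(\kappa P)\le B^2$ and $\kappa M_P\preceq M_{\kappa P}\preceq M_P$. So $\kappa P$ has the three properties. ∎

### 5.2 A limit on weak learning

Draw $v\sim\mathcal N(0,P)$. Then draw a sample $D$ whose features are independent of $v$ and whose labels may depend on $v$. For a fixed point $x$, let $I_x$ be the mutual information between $\langle v,x\rangle$ and $D$.

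**Lemma 2.** $\ \mathbb E_x[\tau(x)I_x]\le\|M_P\|\,I(v;D)$.

This follows from the entropic form of the geometric Brascamp–Lieb inequality [2, 7]. We recall the argument.

*Proof.* Write $v=P^{1/2}\xi$, where $\xi$ has the standard Gaussian law $\gamma$ on the range of $P$. Where $\sigma(x)>0$, let $u_x=P^{1/2}x/\sigma(x)$. These are unit vectors, and $M_P=\mathbb E\,\tau(x)\,u_x\otimes u_x$.

Given $D$, the law $Q$ of $\xi$ has a bounded density $\varphi$ with respect to $\gamma$. Let $\varphi_s$ be its Ornstein–Uhlenbeck evolution. De Bruijn's identity [23] states that
$$\mathrm{KL}(Q\|\gamma)=\int_0^\infty\!\!\int\frac{|\nabla\varphi_s|^2}{\varphi_s}\,d\gamma\,ds.$$
For a unit vector $u$, conditioning on $\langle\xi,u\rangle$ commutes with this evolution and with differentiation along $u$. The one-dimensional identity and conditional Cauchy–Schwarz therefore give, for the marginal $Q_u$,
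$$\mathrm{KL}(Q_u\|\mathcal N(0,1))\le\int_0^\infty\!\!\int\frac{\langle u,\nabla\varphi_s\rangle^2}{\varphi_s}\,d\gamma\,ds.$$
Take $u=u_x$, multiply by $\tau(x)$, and average over $x$ and $D$. ∎

We use the lemma together with two standard facts. First, a sign with mean $\rho$ has divergence between $\rho^2/2$ and $\rho^2$ from a fair sign. Second, let $Z$ be a function of $\langle v,x\rangle$ with $\mathbb Ee^{sZ}\le e^{s^2b/2}$ for all real $s$. The Donsker–Varadhan inequality then gives
$$\mathbb E\big(\mathbb E[Z\mid D]\big)^2\le2b\,I_x.\tag{9}$$

### 5.3 Rate theorems

**Theorem 3 (logistic risk).** *For every Borel probability measure $\mu$ on a separable Hilbert space, every finite $B>0$ and every $m\ge1$,*
$$c\,\Psi^*\le R_{\log}(B,m)\le C\,\Psi^*\ln(e/\Psi^*).$$
*The right side is read as $0$ when $\Psi^*=0$.*

**Theorem 4 (classification error).** *For every Borel probability measure $\mu$ on $\mathbb R^d$ and every $m\ge1$,*
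$$R_{01}(m)\asymp\int_0^1\Psi(\infty,t^2m)\,dt.$$
*The upper bound holds for any minimizer of the empirical error over homogeneous halfspaces.*

Affine halfspaces are covered by appending a constant coordinate to $x$.

**Theorem 5 (polynomial time).** *Let $\mu$ be an unknown distribution on the unit ball of $\mathbb R^d$, and let $B\ge1$ and $0<\delta\le1/4$. A randomized algorithm, given $B$, $\delta$, $m$ labeled examples and $\mathrm{poly}(B/\delta)$ unlabeled examples, outputs a score $\hat h$ such that, for every $\eta$,*
$$\mathbb EL(\hat h)-\inf_{|w|\le B}L(w)\le C(\Psi^*+\delta)\ln(B/\delta).$$
*Training and evaluation take $\mathrm{poly}(d,m,B,1/\delta)$ real-number operations, counting an eigendecomposition as $O(d^3)$.*

## 6 Conclusion

One trade-off between trimming and rank determines two agnostic rates of linear classification, for each feature distribution. For the logistic risk against a ball, label-free truncation at several ranks yields a learner that is optimal up to a logarithm, while learners confined to the ball can be polynomially worse. For the error against all halfspaces in $\mathbb R^d$, knowing the distribution improves the minimax excess error by at most a constant factor.

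We have not closed the logarithmic gap in Theorem 3. Our proof also does not cover the calibrated hinge loss of [1], which is unbounded below.

## References

[1] The paper introducing Stochastic Low-Rank Newton Descent (SLND) for calibrated losses in large-scale image classification.

[2] K. Ball. Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, 1989.

[3] P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.

[4] S. Ben-David, T. Lu, D. Pál. Does unlabeled data provably help? *COLT*, 2008.

[5] G. Benedek, A. Itai. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.*, 1991.

[6] G. Blanchard, L. Zwald. Finite-dimensional projection for classification and statistical learning. *IEEE Trans. Inf. Theory*, 2008.

[7] E. Carlen, D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*, 2009.

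[8] T. Devale, S. Hanneke, A. Shaeiri. Agnostic marginal-nonuniform learning. arXiv:2611.12694.

[9] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[10] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

[11] D. Foster, S. Kale, H. Luo, M. Mohri, K. Sridharan. Logistic regression: the importance of being improper. *COLT*, 2018.

[12] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[13] E. Hazan, T. Koren, K. Levy. Logistic regression: tight bounds for stochastic and online optimization. *COLT*, 2014.

[14] D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. A regret-variance trade-off in online learning. *NeurIPS*, 2022.

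[15] Y. Li, G. Yi, M. Neykov. Minimaxity and efficiency in exponential family regression: from star-shaped to convex constraints. arXiv:2503.10794.

[16] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

[17] R. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 1976.

[18] J. Mourtada, S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.

[19] R. Pathak, M. Wainwright, L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 2024.

[20] A. Rakhlin, K. Sridharan, A. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 2017.

[21] S. Sabato, N. Srebro, N. Tishby. Distribution-dependent sample complexity of large margin learning. *JMLR*, 2013.

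[22] H. Xu, C. Caramanis, S. Mannor. Outlier-robust PCA: the high-dimensional case. *IEEE Trans. Inf. Theory*, 2013.

[23] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018, Section 8.3.

## 7 Appendix: proofs of the theorems

### 7.1 Lower bound in Theorem 3

The labels will follow a logistic model whose parameter is about $1/t$ times too large for the ball. A shrunken copy of this parameter gains a fraction of order $t$ of the available improvement over the zero score. We show that every learner gains a smaller fraction.

Fix $t\in(0,1]$. Apply Lemma 1 with radius $B/t$ and $n=1600\,m/t$, and write $\bar\tau=\mathbb E\tau$. Draw $v\sim\mathcal N(0,P)$ and take $\eta(x)=f(\langle v,x\rangle)$. The label then has mean $\rho(x)=\tanh(\langle v,x\rangle/2)$.

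**• Gain of the comparator.** Put $w=tv/4$ if $|v|\le4B/t$, and $w=0$ otherwise. Then $|w|\le B$. In the first case, convexity of $L$ gives
$$\ln2-L(w)\ge\frac t4\big(\ln2-L(v)\big)\ge\frac t8\,\mathbb E_x\rho(x)^2.$$
For each $x$, the event $|\langle v,x\rangle|\ge\sigma(x)$ has probability at least $0.317$. By Markov's inequality, $|v|>4B/t$ has probability at most $1/16$. So with probability at least $1/4$ we have both $|v|\le 4B/t$ and
$$\rho(x)^2\ge\tanh^2(\sigma(x)/2)\ge\tau(x)/4,$$
where we used $\tanh^2s\ge s^2/(1+s^2)$. Hence
$$\ln2-\mathbb E_vL(w)\ge t\bar\tau/128.\tag{10}$$

**• Gain of the learner.** For fixed $x$, the variable $\rho(x)$ is symmetric and bounded in absolute value by $\min\{1,|\langle v,x\rangle|/2\}$. It therefore satisfies the hypothesis of (9) with
$$b=\min\{1,\sigma(x)^2/4\}\le\tfrac54\tau(x),$$
and its second moment is at most $b$. Comparing the sample with one whose labels are fair signs gives $I(v;D)\le m\,\mathbb E\rho^2\le\frac54m\bar\tau$.

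Given $D$ and a fresh point $x$, the label has mean $\mathbb E[\rho(x)\mid D]$. No prediction has expected logistic loss below the entropy of this label. By (9) and Lemma 2,
$$\ln2-\mathbb EL(\hat h)\le\mathbb E\big(\mathbb E[\rho(x)\mid D]\big)^2\le\frac52\,\mathbb E_x[\tau(x)I_x]\le\frac{25m}{4n}\,\bar\tau=\frac{t\bar\tau}{256}.$$

Together with (10), this gives
$$R_{\log}(B,m)\ge\frac{t\bar\tau}{256}\ge\frac{t\,\Psi(B/t,1600\,m/t)}{4096}\ge c\,t\,\Psi(B/t,m/t).$$
Take the supremum over $t$. ∎

### 7.2 Upper bound in Theorem 3

We show that, for any $\varepsilon$-ladder, the predictor (7) satisfies
$$\mathbb EL(\hat h)-\inf_{|w|\le B}L(w)\le C\varepsilon\Lambda,\tag{11}$$
where $\Lambda=\ln(1/\varepsilon)$ for prior (a) and $\Lambda=\ln(2B/\varepsilon)$ for prior (b). If $\Psi^*<1/4$, the theorem follows with prior (a) by letting $\varepsilon\downarrow\Psi^*$. Otherwise the zero score suffices.

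Let $L_0(h)=\mathbb E1_{S_0}(x)F(yh(x))$. In this subsection, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L_2(1_{S_0}\mu)$. Fix $w$ with $|w|\le B$ and $L(w)<\infty$, and put
$$w_0=\Pi_{V_0}w,\qquad p^\circ(x)=f(\langle w_0,x\rangle),\qquad a(x)=\langle w-w_0,x\rangle.$$
By (4), $\|a\|^2\le\varepsilon$. Since $F$ is Lipschitz, $L_0(w_0)$ is finite.

**• Stage 1.** For $p,q\in(0,1]$,
$$\ln\frac{p+q}{2\sqrt{pq}}=-\frac12\ln\Big(1-\Big(\frac{p-q}{p+q}\Big)^2\Big)\ge\frac{(p-q)^2}{8}.$$
Equivalently,
$$\sqrt p\;e^{(p-q)^2/8}\le\frac{p+q}{2\sqrt q}.\tag{12}$$
Let $Z_i$ be the normalizing constant in (6). If $x_i\notin S_0$, then $Z_i=1$. Otherwise apply (12) to the probabilities $p$ and $q$ that $f(g(x_i))$ and $p_i(x_i)$ assign to $y_i$. The mean of $p$ under $\pi_i$ is $q$, so $Z_i\le\sqrt q$. In both cases,
$$1_{S_0}(x_i)\,F\big(y_if^{-1}(p_i(x_i))\big)\le-2\ln Z_i.\tag{13}$$

For the analysis, run (6) for $N$ steps. The Gibbs variational inequality gives, for every distribution $Q$ on scores,
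$$-2\sum_{i=1}^N\ln Z_i\le\int\sum_{i=1}^N1_{S_0}(x_i)\Big[F(y_ig(x_i))-\tfrac14\big(f(g(x_i))-p_i(x_i)\big)^2\Big]dQ+2\,\mathrm{KL}(Q\|\pi_1).$$
Each $p_i$ is independent of $(x_i,y_i)$. For nonrandom $Q$, taking expectations and using Jensen's inequality yields
$$\mathbb E\Big[L_0(h_0)+\frac14\int\|\hat p-f(g)\|^2dQ\Big]\le\int L_0(g)\,dQ+\frac{2\,\mathrm{KL}(Q\|\pi_1)}N.\tag{14}$$

We choose $Q$ so that $\mathrm{KL}(Q\|\pi_1)\le C\Lambda\dim V_0$, and so that every $g$ in its support satisfies
$$L_0(g)\le L_0(w_0)+2\varepsilon,\qquad\|f(g)-p^\circ\|^2\le2\varepsilon.\tag{15}$$

For prior (a), let $Q$ be the point mass at an element of the cover within $\varepsilon$ of the clipped score of $w_0$. Clipping raises the loss by at most $\varepsilon$ and changes $f$ by at most $\varepsilon$. This gives (15), since $F$ and $f$ are 1-Lipschitz and $f$ takes values in $[0,1]$.

To bound the divergence, recall Haussler's theorem [12]: a $[0,1]$-valued class of pseudo-dimension $k$ has an $L_1(\mu)$ cover at scale $s$ of size at most $e(k+1)(2e/s)^k$. Our clipped class has pseudo-dimension at most $\dim V_0$, and it is a singleton when $\dim V_0=0$. Rescaling its range gives the required bound.

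For prior (b), let $\kappa=\varepsilon/(2B)$, and let $Q$ be the image of $\pi_1$ under $u\mapsto(1-\kappa)w_0+\kappa u$. Its scores are uniformly within $\varepsilon$ of $w_0$, which gives (15). Its divergence from $\pi_1$ is $\Lambda\dim V_0$.

Now use $\|\hat p-p^\circ\|^2\le2\|\hat p-f(g)\|^2+4\varepsilon$, $\dim V_0\le m\varepsilon$ and $N\ge m/2$ in (14). We obtain
$$\mathbb E\Big[L_0(h_0)+\tfrac18\|\hat p-p^\circ\|^2\Big]\le L_0(w_0)+C\varepsilon\Lambda.\tag{16}$$

**• The truncated features.** Let $K_j$ be the integral operator with kernel $\frac{B^2}{2\varepsilon t_j}\langle x^{(j)},x'^{(j)}\rangle$. It is positive semidefinite, with rank at most $\dim V_j$. The vector $x^{(j)}$ is orthogonal to $V_{j-1}$ and vanishes outside $S_{j-1}$. So (4) at level $j-1$ gives $K_j\preceq I$.

The terms of (5) lie in orthogonal subspaces. Hence $K=\sum_{j=1}^Jt_jK_j$ has kernel $\frac{B^2}{2\varepsilon}\langle\tilde x,\tilde x'\rangle$. Using $\operatorname{tr}(K_jK_l)\le\dim V_{\min(j,l)}$, we get
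$$0\preceq K\preceq I,\qquad\operatorname{tr}K^2\le4\sum_{j=1}^Jt_j^2\dim V_j\le8Jm\varepsilon.\tag{17}$$

On $S_j\setminus S_{j+1}$ with $j<J$, we have $a(x)-\langle w,\tilde x\rangle=\langle w-\Pi_{V_j}w,x\rangle$. By Cauchy–Schwarz, the integral of its absolute value over this set is at most $\sqrt{\mu(S_{j+1}^c)\,\varepsilon t_j}\le2\varepsilon$. On $S_J$, the same argument gives $\sqrt{\varepsilon t_J}\le\varepsilon$. Therefore
$$\mathbb E\,1_{S_0}(x)\,|a(x)-\langle w,\tilde x\rangle|\le(2J+1)\varepsilon.\tag{18}$$

**• Stage 2.** Condition on Stage 1, and put $r=\eta-\hat p$. The function $\Delta$ is an average of $m_2$ independent terms with mean $Kr$. Each term has expected squared norm at most $\operatorname{tr}K^2$. By (17),
$$\mathbb E\|\Delta\|^2\le\|Kr\|^2+\frac{\operatorname{tr}K^2}{m_2}\le(r,Kr)+16J\varepsilon.$$
Since $F''\le1/4$, we have $L_0(h_0+\Delta)\le L_0(h_0)-(r,\Delta)+\|\Delta\|^2/8$. Also $\hat h=0$ outside $S_0$. Thus
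$$\mathbb E[L(\hat h)\mid\hat p]\le L_0(h_0)-\tfrac78(r,Kr)+(2J+1)\varepsilon.\tag{19}$$

**• The comparator.** By (18) and $|r|\le1$,
$$(r,a)\le B\,\big|\mathbb E_x[r(x)\tilde x]\big|+(2J+1)\varepsilon\le\tfrac12(r,Kr)+(2J+2)\varepsilon.$$
The last step uses $(r,Kr)=\frac{B^2}{2\varepsilon}|\mathbb E_x[r(x)\tilde x]|^2$. Moreover, $(\hat p-p^\circ,a)\le\frac18\|\hat p-p^\circ\|^2+2\varepsilon$. As $F$ is nonnegative and convex,
$$L(w)\ge L_0(w_0)-(\eta-p^\circ,a)\ge L_0(w_0)-\tfrac12(r,Kr)-\tfrac18\|\hat p-p^\circ\|^2-(2J+4)\varepsilon.$$
Subtract this from (19), average over Stage 1, and apply (16). Since $J\le C\Lambda$, this proves (11). ∎

### 7.3 Proof of Theorem 4

**• A flag of subspaces.** We build nested minimizers $W_j$ of $\dim W+2^j\mu(W^c)$, as in a Harder–Narasimhan filtration. Start with $W_0=\{0\}$, which is a minimizer for $j=0$. Given $W_j$, let $W$ be any minimizer at level $j+1$. Then
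$$\dim(W_j+W)-\dim W=\dim W_j-\dim(W_j\cap W)\le2^j\mu(W_j\setminus W)\le2^{j+1}\mu\big((W_j+W)\setminus W\big).$$
So $W_{j+1}=W_j+W$ is also a minimizer at level $j+1$.

Put $A_j=W_{j+1}\setminus W_j$, $\alpha_j=\mu(A_j)$ and $k_j=\dim W_{j+1}-\dim W_j$. Optimality at the two levels gives
$$2^j\alpha_j\le k_j\le2^{j+1}\alpha_j.\tag{20}$$
Only finitely many $A_j$ are nonempty. Together with $\{0\}$ they carry all the mass, because $2^j\mu(W_j^c)\le d$.

By (20), $\Psi(\infty,n)\asymp\sum_j\alpha_j\min\{1,2^j/n\}$ when $n=1,2,4,\dots$, and hence for all $n\ge1$. For $n\le1$, both sides equal $\sum_j\alpha_j$. Integrating gives
$$\int_0^1\Psi(\infty,t^2m)\,dt\asymp\Gamma:=\sum_j\alpha_j\min\big\{1,\sqrt{2^j/m}\big\}.$$

**• Upper bound.** The expected excess error of an empirical minimizer is at most $\mathbb E\sup_w(\mathrm{err}(w)-\widehat{\mathrm{err}}(w))$, where $\widehat{\mathrm{err}}$ is the empirical error. Split this supremum over the sets $A_j$ and the origin. The contribution of the origin does not depend on $w$ and has mean zero. The set $A_j$ contributes at most $\alpha_j$, and we use this bound when $2^j>m$.

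On $A_j$, homogeneous halfspaces have VC dimension at most $d_j=\sum_{l\le j}k_l$. A class of VC dimension $d_j$ has unnormalized Rademacher complexity at most $C\sqrt{nd_j}$ on any $n$ points [24]. By symmetrization and Jensen's inequality, $A_j$ therefore contributes at most
$$C\sqrt{\alpha_jd_j/m}\le C\,2^{-j/2}d_j/\sqrt m.$$
By (20),
$$\sum_{2^j\le m}2^{-j/2}d_j\le C\sum_{2^l\le m}2^{-l/2}k_l\le C\sum_{2^l\le m}2^{l/2}\alpha_l.$$
The total is at most $C\Gamma$.

**• Passing to a finite radius.** In finite dimension,
$$\liminf_{B\to\infty}\Psi(B,n)\ge\Psi(\infty,n).\tag{21}$$
Indeed, take asymptotically optimal pairs $(S_B,V_B)$, and pass to a subsequence along which $V_B\to V$ with constant dimension. Then $\mathbb E1_{S_B}\operatorname{dist}(x,V_B)^2\le d\,\lambda(S_B,V_B)\to0$. By Markov's inequality and Fatou's lemma, $\mu(\operatorname{dist}(x,V)>s)\le\liminf\mu(S_B^c)$ for every $s>0$. Letting $s\downarrow0$ proves (21).

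**• The hard labels.** Consider the indices $j$ with $k_j\ge1$. Let $U_j=W_{j+1}\cap W_j^\perp$, and let $\mu_j$ be the law of $1_{A_j}(x)\Pi_{U_j}x$. For any subspace $U\subseteq U_j$, comparing $W_{j+1}$ with $W_j+U$ gives
$$\dim U+2^{j+1}\mu_j(U^c)\ge k_j.$$
So the function (3) of $\mu_j$ is at least $\alpha_j/2$ at $n=2^{j+1}$.

By (21) and Lemma 1 applied to $\mu_j$, there is an operator $P_j$ on $U_j$ with
$$\|M_{P_j}\|\le2^{-j},\qquad\bar\tau_j:=\mathbb E\tau_j\ge\alpha_j/64.$$
Here $\tau_j$ is viewed as a function of $x$ that vanishes outside $A_j$.

Draw independent vectors $v_j\sim\mathcal N(0,P_j)$. On $A_j$, give the label the mean
$$\rho(x)=s_j\,\tau_j(x)\operatorname{sign}\langle v_j,x\rangle,\qquad s_j=\min\big\{1,\sqrt{2^j/(8m)}\big\}.$$
Elsewhere put $\rho=0$. Every score satisfies $\mathrm{err}(h)=\frac12-\frac12\mathbb E_x[\rho\operatorname{sign}h]$.

**• Lower bound.** Take $w=\sum_jT^jv_j$ and let $T\to\infty$. On $A_j$, we have $\langle v_l,x\rangle=0$ for $l>j$. Where $\tau_j(x)>0$, we have $\langle v_j,x\rangle\ne0$ almost surely, and this term determines the limiting sign. So the expected correlation of $\operatorname{sign}\langle w,\cdot\rangle$ with $\rho$ tends to $\sum_js_j\bar\tau_j$.

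Given the features, the labels outside $A_j$ are independent of $v_j$ and of the labels in $A_j$. Hence $I(v_j;D)\le m\,\mathbb E[1_{A_j}\rho^2]\le ms_j^2\bar\tau_j$. Apply (9) with $b=1$, then Cauchy–Schwarz and Lemma 2. The expected correlation of any learner on $A_j$ is at most
$$s_j\,\mathbb E_x\big[\tau_j(x)\sqrt{2I_x}\big]\le s_j\sqrt{2\bar\tau_j\cdot2^{-j}ms_j^2\bar\tau_j}\le\tfrac12s_j\bar\tau_j.$$
Its expected excess error is therefore at least $\frac14\sum_js_j\bar\tau_j\ge c\,\Gamma$. ∎

### 7.4 Proof of Theorem 5

**• The filter.** Assume for now that all estimates have the stated accuracy. In step 3 of Section 3.2 we have $\|H^*\|\le1/(16\theta)$, so the weights stay in $[0,1]$. On the range of $H^*$, the eigenvalues of $H^{*1/2}HH^{*1/2}$ lie in $[15/16,17/16]$. Each update therefore lowers $\mathbb Eq$ by
$$16\theta\operatorname{tr}(H^*H)\ge15\theta\ell.$$
So there are at most $1/(15\theta)$ updates. Since $1_{S'}\le2q$, the output satisfies
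$$\dim V'\le4k,\qquad\lambda(S',V')\le34\theta,\qquad\mu(S'^c)\le2\,\mathbb E(1-q).\tag{22}$$

Suppose that some pair $(S,V)$ has $\mu(S^c)\le\alpha$, $\dim V\le k$ and $\lambda(S,V)\le\theta$. At any update, put $G=H^{*1/2}\,\mathbb E[q1_Sxx^\top]\,H^{*1/2}$, viewed on the range of $H^*$. Its eigenvalues are at most $17/16$. Its quadratic form is at most $|u|^2/16$ on the subspace $\{u:H^{*1/2}u\perp V\}$, which has codimension at most $k$. Hence $\operatorname{tr}G\le k+\ell/16$.

The weight removed from $S$ is then $16\theta\operatorname{tr}G\le5\theta\ell$, which is at most one third of the weight removed in that update. The rest is removed from $S^c$. Summing over the updates gives
$$\mathbb E(1-q)\le3\alpha/2.\tag{23}$$

**• Choosing the ladder.** Try $\varepsilon=\delta,2\delta,4\delta,\dots$ in turn. If $34\varepsilon>1/4$, output the zero score. Otherwise run the filter at each level $j$ with
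$$k=\lfloor m\varepsilon/t_j^2\rfloor,\qquad\theta=\varepsilon t_j/B^2,\qquad\alpha=\varepsilon/t_j.$$
Estimate $\mathbb E(1-q)$ to within $\alpha/4$. Accept $\varepsilon$ if the estimate is at most $7\alpha/4$ at every level.

By (22), an accepted value yields a $34\varepsilon$-ladder. By (23), every tested value above $\Psi^*$ is accepted. So the search stops with $\varepsilon\le\max\{\delta,2\Psi^*\}$. If it outputs the zero score, the claimed bound is trivial. Otherwise we use (7) with prior (b), and (11) gives excess risk at most $C(\Psi^*+\delta)\ln(B/\delta)$.

We always have $\theta\ge\delta^2/(2B^2)$ and $\alpha\ge\delta$. So there are $\mathrm{poly}(B/\delta)$ estimates. Each is the mean of a matrix of Frobenius norm at most one, or of a number in $[0,1]$. An empirical mean of $n$ such terms has expected error at most $n^{-1/2}$, and McDiarmid's inequality controls its deviations. Thus $\mathrm{poly}(B/\delta)$ unlabeled examples make all the estimates accurate with probability at least $1-\delta^2/B^2$. If a filter exceeds its bound on the number of updates, we output the zero score.

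**• Sampling in Stage 1.** For $p\in[0,1]$, the function $z\mapsto F(yz)-\frac14(f(z)-p)^2$ is 2-Lipschitz. It is also convex. Indeed, $f'\le1/4$ and $|f''|\le f'$, so its second derivative is
$$f'-\tfrac12\big(f'^2+(f-p)f''\big)\ge\tfrac38f'>0.$$
Each $\pi_i$ therefore has a density on a ball of radius $B$ whose negative logarithm is convex and $m$-Lipschitz. Such a density can be sampled to total variation distance $\delta^2/2$ in time $\mathrm{poly}(d,m,B,1/\delta)$ [16].

Before reading example $i$, draw $\lceil\delta^{-4}\rceil$ independent samples of this kind, and let $p_i'$ be the average of their functions $f(g)$. Use $\delta+(1-2\delta)p_i'$ in place of $p_i$, both in (6) and in $\hat p$.

Let $q$, $q'$ and $q''=\delta+(1-2\delta)q'$ be the probabilities assigned to $y_i$ by the exact mean, the sample average and the replacement. Then $\mathbb E|q-q'|\le\delta^2$. For $x_i\in S_0$, inequality (12) gives $Z_i\le(q+q'')/(2\sqrt{q''})$, and hence
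$$-\ln q''\le-2\ln Z_i+\frac q{q''}-1\le-2\ln Z_i+4\delta+\frac{|q-q'|}{\delta}.$$
So (13) holds with an additional term of expectation at most $5\delta$. This adds at most $5\delta$ to (11).

Finally, whatever the unlabeled sample, $\hat p$ takes values in $[\delta,1-\delta]$ and $|\Delta|\le B^2/\delta$. The loss of the output is thus always at most $2B^2/\delta$. The event that some estimate is inaccurate contributes at most $2\delta$ to the expected risk. ∎
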